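\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cube}{\{\pm1\}^n}
\DeclareMathOperator{\sign}{sign}

\title{Smoothed Agnostic Learning of Every Concept Class\\ under Mixtures of Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every concept class on $\cube$ can be learned in the smoothed agnostic model in time $n^{O(\log(k/\eps)/\sigma)}$, where $\sigma$ is the bit-flip rate, whenever the marginal is an unknown mixture of $k$ product distributions. Nothing is assumed about the weights, biases or separation of the components. It even suffices that the marginal is bounded by a sum of $k$ product distributions. For small constant $\sigma$ the exponent is optimal among Statistical Query algorithms: Sinen proved the lower bound in $\eps$, and we prove the lower bound in $k$. On the same class of marginals, $L^1$ polynomial regression can need degree $\Omega(\sqrt n)$. Without any smoothing, our method learns an arbitrary mixture of $k$ binary product distributions in total variation distance in time $\exp(\mathrm{polylog}(nk/\eps))$.
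\end{abstract}

\section{Introduction}

An agnostic learner sees examples $(X,Y)$ from a distribution $\mathcal D$ on $\cube\times\{\pm1\}$ with arbitrary labels. It must find a hypothesis $h$ whose error $\err(h)=\Pr[h(X)\ne Y]$ is close to the smallest error in a class $\mathcal C$. This is believed to be intractable even for halfspaces. The smoothed model of~\cite{CKKMS24}, in the Boolean form of~\cite{KM25}, weakens the competitor by perturbing its input.

\begin{definition}[Smoothed agnostic learning]
Let $\sigma\in(0,1/2)$, and let $Z\in\cube$ have independent coordinates, each equal to $-1$ with probability $\sigma$. Write $\odot$ for the coordinatewise product and put
\[
\opt_{\mathcal C,\sigma}:=\inf_{f\in\mathcal C}\Pr[f(X\odot Z)\ne Y].
\]
A $\sigma$-smoothed learner must output, with probability at least $1-\delta$, a Boolean function $h$ with $\err(h)\le\opt_{\mathcal C,\sigma}+\eps$.
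\end{definition}

Sinen~\cite{Sinen26} nearly determined the complexity of this problem for product marginals. There, $L^1$ polynomial regression~\cite{KKMS08} learns \emph{every} class in time $n^{O(\log(1/\eps)/\sigma)}$. Statistical Query (SQ) algorithms need complexity $n^{\Omega(\log(1+\sigma/\eps^2)/\sigma)}$ already for halfspaces under the uniform marginal. So smoothing removes all assumptions on the concept, provided the features are independent. Some assumption on the features must remain. If the marginal is uniform on a large code that corrects the noise, then the competitor can use an arbitrary function of the codeword.

\paragraph{Mixtures of product distributions.}
The basic model of dependent features makes them independent given a hidden variable with $k$ values. We work with a larger class.

\begin{definition}
A distribution $\mu$ on $\cube$ is \emph{$k$-covered} if $\mu\le P_1+\dots+P_k$ pointwise for some product distributions $P_1,\dots,P_k$.
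\end{definition}

A mixture of $k$ products is $k$-covered. Conditioned on any event of probability at least $1/k$, it is $2k$-covered. The uniform distribution on the satisfying assignments of a $k$-term DNF is $k$-covered. Every permutation-invariant distribution is $(2n+2)$-covered.

Neither standard approach handles these marginals when $k$ is large. Linear forms need not be concentrated, and we will see that polynomial regression fails. One could try to learn the mixture first, but the best general algorithm we know of has exponent $O(k^2)$~\cite{CM19}. We therefore ask:
\begin{center}
\emph{What does a hidden variable with $k$ values cost in smoothed agnostic learning?}
\end{center}

\paragraph{Our contribution.}
It costs no more than replacing $\eps$ by $\eps/k$. Throughout, $n\ge2$ and $\eps\le1/2$, the learner is given $k$, and we omit factors $\mathrm{polylog}(1/\delta)$.

\begin{theorem}\label{thm:main}
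There is an SQ algorithm with running time and sample complexity
\[
n^{O(\log(k/\eps)/\sigma)}
\]
that is a $\sigma$-smoothed learner for every class $\mathcal C$ under every $k$-covered marginal.
\end{theorem}

For $\eps\le\sigma$, in the parameter range of~\cite{Sinen26}, the term $\log(1/\eps)/\sigma$ is necessary. The next theorem shows that the term in $k$ is necessary up to a factor $\log(1/\sigma)$. Hence the optimal SQ exponent is $\Theta(\log(k/\eps))$ for small constant $\sigma$ and large $n$. The theorem also shows that regression cannot replace our algorithm, even for halfspaces.

\begin{theorem}\label{thm:lower}
\emph{(i)} Let $\sigma\le1/250$, $k\ge256$ and $n\ge C(\log k/\sigma)^2$, where $C$ is a large absolute constant. Suppose that a $\sigma$-smoothed learner for all Boolean functions under $k$-covered marginals, with $\eps=1/10$ and $\delta=1/3$, makes $q$ statistical queries of tolerance $\xi$. Then
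\[
q/\xi^2\ge n^{\Omega(\log k/(\sigma\log(1/\sigma)))}.
\]
\emph{(ii)} For every $\sigma\in(0,1/2)$ there is $c>0$ such that, for large odd $n$, some $\mathcal D$ with a $(2n+2)$-covered marginal has the following two properties. Majority has smoothed error at most $3/8$. No polynomial $p$ of degree at most $c\sqrt n$ has smaller loss $\E|Y-p(X)|$ than $p=0$.
\end{theorem}

The same tools apply to problems with no smoothing in their statement.

\begin{theorem}\label{thm:unsmoothed}
Let $\mu$ be an unknown mixture of $k$ product distributions on $\cube$, and put $\Lambda:=\log(n/\eps)\log(k/\eps)$.

\emph{(i)} Under the marginal $\mu$, halfspaces can be agnostically learned to excess error $\eps$, against the ordinary optimum, in time $(n/\eps)^{O(\Lambda^2/\eps^2)}$.

\emph{(ii)} In time $(n/\eps)^{O(\Lambda^3)}$ one can find, from samples of $\mu$, a distribution within total variation distance $\eps$ of $\mu$. It can be sampled in the same expected time.
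\end{theorem}

\section{Related Work}

Smoothed agnostic learning of halfspaces has been studied under tail assumptions on linear forms~\cite{CKKMS24,KM25,KW25}, and SQ lower bounds appear in~\cite{DK26,Sinen26}. Our class of marginals is incomparable with those classes. In the ordinary model, Blais, O'Donnell and Wimmer~\cite{BOW10} analyzed regression under product distributions and mixtures of constantly many of them. Other work treats permutation-invariant distributions~\cite{Wimmer10}, distributions computed by decision trees~\cite{BLMT23}, and high-temperature Ising models~\cite{CGMV26}. For arbitrary marginals, Esfandiari and Hajiaghayi~\cite{EH27} learn compositions of halfspaces in time $2^{O(n/\log\log n)}$.

\paragraph{Learning the mixture.}
Feldman, O'Donnell and Servedio~\cite{FOS08} learn mixtures of $k$ products in time $(n/\eps)^{O(k^3)}$. They also reduce decision tree learning to this problem. Chen and Moitra~\cite{CM19} lower the exponent to $O(k^2)$, and to $O(\log k)$ for mixtures of subcubes. Their SQ lower bound $n^{\Omega(\sqrt k)}$ concerns accuracy exponentially small in $\sqrt k$, so it is consistent with Theorem~\ref{thm:unsmoothed}(ii). We know of no earlier quasi-polynomial algorithm for general product mixtures.

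\paragraph{Borrowed ideas.}
Quasi-polynomial algorithms are known for mixtures of spherical Gaussians~\cite{DK20,GKL24}. The closest to ours is that of Gatmiry, Kelner and Lee~\cite{GKL24}. Under a minimum weight assumption, they alternate between local polynomial regression and the choice of new centers as a noise level decreases. We alternate in a similar way as coordinates are revealed. Our filter is a version of spectral outlier removal~\cite{KLS09,DKS18,GSSV24}. The likelihood ratio martingale of Lemma~\ref{lem:path} and the extrapolation in Appendix~\ref{app:unsmoothed} are classical. The main new step is Lemma~\ref{lem:dom}, which is what lets us handle arbitrary labels and components of arbitrarily small weight.

\section{Preliminaries}

\paragraph{Notation.}
We identify a signed measure $\eta$ with its mass function and write $\|\eta\|_1=\sum_x|\eta(x)|$. The measure of the set of strings with prefix $z_{\le i}$ is $\eta(z_{\le i})$. The space of polynomials of degree at most $d$ is $\mathcal P_{\le d}$. The letter $C$ denotes a sufficiently large absolute constant. The subscript $i$ always refers to a coordinate.

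\paragraph{Biased Fourier analysis.}
A product distribution $Q=\bigotimes_iQ_i$ is \emph{$\beta$-balanced} if $Q_i(\pm1)\ge\beta>0$ for all $i$. Write $\|g\|_Q^2=\E_Q[g^2]$. The standardized coordinates $\phi_i$ give an orthonormal basis $\phi_S=\prod_{i\in S}\phi_i$, and $\phi_i^2\le1/\beta$. Put
\[
\ell:=\ln(e/\beta),\qquad \Gamma:=((n+1)/\beta)^d .
\]
Then $\dim\mathcal P_{\le d}\le\Gamma$, and $p(x)^2\le\Gamma\|p\|_Q^2$ for all $p\in\mathcal P_{\le d}$ and all $x$.

\paragraph{Hellinger distance.}
For product distributions define
\[
\Delta(P,Q):=\sum_iH^2(P_i,Q_i),\qquad H^2(P_i,Q_i):=\sum_{s=\pm1}\bigl(\sqrt{P_i(s)}-\sqrt{Q_i(s)}\bigr)^2\le2 .
\]
We use the following standard facts. The function $\sqrt\Delta$ is a metric and bounds the total variation distance. The function $H^2$ is jointly convex. Finally, $\sum_s\sqrt{P_i(s)Q_i(s)}=1-H^2(P_i,Q_i)/2$.

\paragraph{Noise operators.}
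For a product distribution $R$, the channel $N_{\tau,R}$ replaces each coordinate $i$, independently with probability $\tau$, by a fresh draw from $R_i$. It acts on signed measures as a monotone contraction for $\|\cdot\|_1$. It maps products to products, and convexity gives
\begin{equation}\label{eq:convex}
\Delta(P,N_{\tau,R}P)\le\tau\,\Delta(P,R).
\end{equation}
Flipping bits at rate $\sigma$ is $N_{2\sigma,U}$, where $U$ is uniform.

\paragraph{Statistical queries.}
A statistical query of tolerance $\xi$ returns the mean of a $[-1,1]$-valued function of $(X,Y)$ within $\xi$. Our algorithms access $\mathcal D$ only through such estimates. Each is simulated on fresh examples, and we condition on all of them being accurate. Running times count arithmetic operations.

\section{Technical Overview}

Let $\zeta(z):=\E[Y\,\mathbf 1\{X\odot Z=z\}]$. The smoothed error of $f$ is $(1-\sum_zf(z)\zeta(z))/2$. If $\hat\zeta$ is close to $\zeta$ in $\|\cdot\|_1$, then $\sign\hat\zeta$ is therefore nearly optimal among all Boolean functions. We estimate $\zeta$ by splitting the examples among a short list of product distributions, called \emph{anchors}. Each part is expanded in the Fourier basis of its own anchor.

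\subsection{Estimation near One Anchor}

\begin{definition}
A function $u\colon\cube\to[0,1]$ is a \emph{$(d,B)$-filter} for $(\mu,Q)$ if
\[
\E_\mu[up^2]\le4B\|p\|_Q^2\ \text{ for all }p\in\mathcal P_{\le d},\qquad\text{and}\qquad\E_Q[1-u]\le1/B .
\]
\end{definition}

\begin{lemma}\label{lem:filter}
For any distribution $\mu$, any given $\beta$-balanced $Q$ and any $B\ge1$, a $(d,B)$-filter can be computed and evaluated in time $\mathrm{poly}(\Gamma)$.
\end{lemma}

A filter controls only low-degree moments, and in general these say nothing about densities. Below a product distribution they do.

\begin{lemma}[Domination]\label{lem:dom}
Let $Q$ be $\beta$-balanced, let $P$ be any product distribution, and let $A,L\ge1$ and $d\ge90\ell L$. Suppose that $0\le\nu\le P$ and that $\sum_x\nu(x)p(x)^2\le A\|p\|_Q^2$ for all $p\in\mathcal P_{\le d}$. Then $\nu=\nu'+\nu''$ with $\nu',\nu''\ge0$ and
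\[
\nu'\le e^LQ,\qquad\|\nu''\|_1\le10Ae^{-L}.
\]
If $\Delta(P,Q)\ge3L$, one can take $\nu'=0$.
\end{lemma}

The proof tests $\nu$ against a Fourier truncation of $\sqrt{P/Q}$. The algorithm does not need to know $P$, since the filter handles all polynomials at once. A measure of bounded density is nearly of low degree after noise, and this leads to the next lemma.

\begin{lemma}[Local estimation]\label{lem:local}
Let the marginal $\mu$ be $k$-covered and let $Q$ be $\beta$-balanced. Let $u$ be a $(d,B)$-filter for $(\mu,Q)$, where
\[
B\ge1,\qquad\gamma\in(0,1/2],\qquad d\ge C(\ell+1/\tau)\ln(kB/\gamma).
\]
Let $\eta(x)=\E[\omega(X,Y)\mathbf 1\{X=x\}]$ for a known function $\omega$ with $|\omega(x,y)|\le u(x)$. For any given product $R$, at most $\Gamma$ queries of tolerance $1/\mathrm{poly}(\Gamma)$ yield a signed measure within $\gamma$ of $N_{\tau,R}\eta$ in $\|\cdot\|_1$. Its values and prefix marginals can be computed in time $\mathrm{poly}(\Gamma)$.
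\end{lemma}

Given filters $u_1,u_2,\dots$ for several anchors, we split the examples by the weights
\begin{equation}\label{eq:weights}
w_c:=u_c\prod_{c'<c}(1-u_{c'}),\qquad\text{so that}\qquad1-\sum_cw_c=\prod_c(1-u_c).
\end{equation}

\subsection{Finding the Anchors}

Anchors give a density estimate. Conversely, a density estimate $\hat\nu$ gives anchors, by reading off its conditional probabilities along one string. For $z\in\cube$, define a product distribution $R^z$ by
\[
R^z_i(s):=\hat\nu(z_{<i},s)/\hat\nu(z_{<i})
\]
if the numerator is positive for both $s=\pm1$, and by $R_i^z(s):=1/2$ otherwise. Then $\nu^*(z):=\prod_iR^z_i(z_i)$ is a probability distribution that can be sampled bit by bit.

\begin{lemma}\label{lem:path}
Let $a,\kappa\in(0,1)$. Let $\nu\ge0$ have mass at most $1$ and satisfy $\nu(z_{<i},s)\ge\kappa\,\nu(z_{<i})$ for all $z,i,s$. Suppose that $\|\hat\nu-\nu\|_1\le\kappa a^2/2$. For every product $P$ of full support, all $z$ outside a set of $\min(\nu,P)$-measure at most $3a$ satisfy
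\[
\nu^*(z)\ge\nu(z)/4\qquad\text{and}\qquad\Delta(P,R^z)\le3\ln(1/a)+2 .
\]
\end{lemma}

The accuracy of the new anchors does not depend on that of the old ones. We can thus add coordinates one at a time without accumulating error.

\begin{theorem}[Anchors]\label{thm:anchors}
Let the distribution $\mu$ equal $\mu_1+\dots+\mu_k$, where $0\le\mu_j\le P_j$ and each $P_j$ is a $\beta$-balanced product. Let $\alpha\le1/(200k)$ and $\lambda:=\ln(1/\alpha)$, and call $j$ \emph{heavy} if $\|\mu_j\|_1\ge\alpha$. In time $(n/\beta)^{O(\ell^2\lambda)}$ one can find a list of at most $16/\alpha$ products, all $\beta$-balanced, such that with probability at least $1-\delta$ every heavy $j$ has some $Q$ on the list with $\Delta(P_j,Q)\le225\lambda$.
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

We apply about half of the noise to the examples ourselves, which makes every component $(\sigma/2)$-balanced. Theorem~\ref{thm:anchors} then provides anchors with $\lambda=O(\log(k/\eps))$. Correcting $O(\lambda/\sigma)$ coordinates of each anchor by exhaustive search turns Hellinger closeness into closeness in $\chi^2$-divergence. Filters with $B=\mathrm{poly}(k/\eps)$ now retain almost all examples. Lemma~\ref{lem:local} estimates the effect of the remaining noise at degree $O(\lambda/\sigma)$. Full proofs are in Appendix~\ref{app:proofs}.

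\section{Conclusion and Future Directions}

For small constant $\sigma$, smoothed agnostic learning of arbitrary concepts under $k$-covered marginals has SQ complexity $n^{\Theta(\log(k/\eps))}$. In contrast to the product case, $L^1$ regression is far from optimal.

A factor $\log(1/\sigma)$ separates our two bounds in the term that depends on $k$. Our lower bound uses juntas, so halfspaces might allow a better dependence on $k$. We have not optimized the logarithms in Theorem~\ref{thm:unsmoothed}, and its density estimate is not itself a mixture of $k$ products. A proper estimator with exponent $O(\log(k/\eps))$ is a natural goal. Finally, we do not settle the question of~\cite{Sinen26} about general subexponential marginals.

\appendix

\section{Some Facts about Product Distributions}

\begin{lemma}\label{lem:tail}
Let $P,Q$ be products, with $Q$ $\beta$-balanced and $\Delta(P,Q)\le t$. Then $P\{P/Q>e^{16\ell t}\}\le e^{-t}$. Consequently, if $0\le u\le1$ and $\E_Q[1-u]\le e^{-17\ell t}$, then $\E_P[1-u]\le2e^{-t}$.
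\end{lemma}

\begin{proof}
Put $\theta=1/\ell\le1$ and $F(r)=r^{2+\theta}-(1+\theta/2)r^2+\theta/2$. Then $F(1)=F'(1)=0$. On $[0,\beta^{-1/2}]$ we have $r^\theta\le e$, so $F''(r)=(2+\theta)((1+\theta)r^\theta-1)\le14$ and $F(r)\le7(r-1)^2$. Apply this to $r_i=\sqrt{P_i/Q_i}$ and average under $Q_i$. Since $\E_{Q_i}[r_i^2]=1$, we get
\[
\E_{P_i}[r_i^\theta]\le1+7H^2(P_i,Q_i).
\]
Hence $\E_P[(P/Q)^{\theta/2}]\le e^{7t}$, and Markov's inequality gives the first claim. The second follows from $\E_P[1-u]\le e^{-t}+e^{16\ell t}\E_Q[1-u]$.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $P,Q$ be products with $\Delta(P,Q)\le K$, where $K\ge2$. Let $m\ge1$ be an integer, and put $\theta_0=1/(4mK)$ and $N=N_{1-e^{-\theta_0},Q}$. Then $\|(I-N)^mP\|_1\le2e^{12}2^{-m}$.
\end{lemma}

\begin{proof}
Let $a,b\ge0$, let $s\in\mathbb C$ with $|s|\le1$, and put $w=a+s(b-a)$. If $b\ge4a$, then
\[
|w|-\mathrm{Re}\,w\le2|s|(b-a)\le6|s|(\sqrt a-\sqrt b)^2 .
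\]
If $b<4a$, then $|w|\le(|w|^2+a^2)/(2a)$ gives $|w|-\mathrm{Re}\,w\le|s|^2(b-a)^2/(2a)$, which obeys the same bound. Summing over both values of a bit, we obtain
\[
\|P_i+s(Q_i-P_i)\|_1\le1+6|s|H^2(P_i,Q_i).
\]
So the entire function $G(\theta)=\bigotimes_i\bigl(P_i+(1-e^{-\theta})(Q_i-P_i)\bigr)$ satisfies $\|G(\theta)\|_1\le e^{12}$ for $|\theta|\le1/K$. By Cauchy's estimates, on $|\theta|\le1/(4K)$ it is within $2e^{12}4^{-m}$ of its Taylor polynomial of degree $m-1$. Now
\[
(I-N)^mP=\sum_{t=0}^m(-1)^t\binom mtG(t\theta_0),
\]
and this $m$-th difference annihilates the Taylor polynomial.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:filter}}

Start with $u=1$. Estimate the symmetric matrix $(\E_\mu[u\phi_S\phi_T])_{|S|,|T|\le d}$ entrywise within $1/\Gamma$, and hence within $1$ in operator norm. If the top eigenvalue of the estimate is at most $3B$, stop; the first filter condition holds. Otherwise its eigenvector gives $p\in\mathcal P_{\le d}$ with $\|p\|_Q=1$ and $\E_\mu[up^2]\ge B$. Replace $u$ by $u(1-p^2/\Gamma)\in[0,1]$ and repeat.

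An update lowers $\E_\mu[u]$ by at least $B/\Gamma$, so there are at most $\Gamma/B$ updates. Each lowers $\E_Q[u]$ by at most $1/\Gamma$. This gives the second condition.\qed

\subsection{Proof of Lemma~\ref{lem:dom}}

Write $H_i^2=H^2(P_i,Q_i)$. If $\Delta(P,Q)<3L$, let $J=\{1,\dots,n\}$. Otherwise let $J$ be the shortest initial segment with $\sum_{i\in J}H_i^2\ge3L$. In both cases $\sum_{i\in J}H_i^2\le5L$. Define
\[
r:=\prod_{i\in J}\sqrt{P_i/Q_i}=\prod_{i\in J}(b_i+a_i\phi_i),\qquad\text{where}\quad b_i=1-H_i^2/2,\quad a_i^2=1-b_i^2\le H_i^2 .
\]
Then $\|r\|_Q=1$, and $P$ agrees with $r^2Q$ on events that depend only on the coordinates in $J$. Let $p$ be the Fourier truncation of $r$ at degree $d$. Then $\|p\|_Q\le1$ and
\[
\|r-p\|_Q^2\le e^{-d}\prod_{i\in J}(b_i^2+e\,a_i^2)\le e^{-d+10L}\le e^{-80\ell L}.
\]
If $r^2>e^L$, then $p^2$ or $(r-p)^2$ is at least $e^L/4$. Therefore
\begin{align*}
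\nu\{r^2>e^L\}&\le P\{r^2>e^{80\ell L}\}+\nu\{p^2\ge e^L/4\}+e^{80\ell L}\,Q\{(r-p)^2\ge e^L/4\}\\
&\le e^{-5L}+4Ae^{-L}+4e^{-L}\le9Ae^{-L}.
\end{align*}
Here we used Lemma~\ref{lem:tail} with $t=5L$ for the first term and Markov's inequality for the other two.

If $\Delta(P,Q)<3L$, let $\nu'$ be the restriction of $\nu$ to $\{r^2\le e^L\}$. On that set $\nu\le P=r^2Q\le e^LQ$. If $\Delta(P,Q)\ge3L$, then
\[
\nu\{r^2\le e^L\}\le\E_Q[r^2\mathbf 1\{r\le e^{L/2}\}]\le e^{L/2}\prod_{i\in J}b_i\le e^{L/2-3L/2}=e^{-L},
\]
so $\|\nu\|_1\le10Ae^{-L}$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

Write $N=N_{\tau,R}$. Conditioning on the set $T$ of coordinates that are not resampled gives, for any $g=\sum_S\hat g(S)\phi_S$,
\begin{equation}\label{eq:damp}
\|N(Qg)\|_1\le\E_T\bigl\|\E_Q[g\mid x_T]\bigr\|_Q\le\Bigl(\sum_S(1-\tau)^{|S|}\hat g(S)^2\Bigr)^{1/2}.
\end{equation}
Let $\Pi\eta:=Q\sum_{|S|\le d}c_S\phi_S$, where $c_S=\sum_x\eta(x)\phi_S(x)$. Thus $\Pi$ truncates the density $\eta/Q$ at degree $d$.

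Put $A=4B$ and $L=\ln(640kA^2/\gamma^2)$, so that $d\ge90\ell L$. Split $u\mu$ into the measures $u\mu P_j/(P_1+\dots+P_k)\le P_j$. Each satisfies the hypothesis of Lemma~\ref{lem:dom}. Since $|\eta|\le u\mu$, we get $\eta=\eta'+\eta''$ with $|\eta'|,|\eta''|\le u\mu$ and
\[
|\eta'|\le ke^LQ,\qquad\|\eta''\|_1\le10kAe^{-L}=\gamma^2/(64A).
\]
We have $\|\eta'/Q\|_Q^2\le ke^L$. So~\eqref{eq:damp} and the choice of $d$ give
\[
\|N(\eta'-\Pi\eta')\|_1\le(1-\tau)^{d/2}\sqrt{ke^L}\le\gamma/4 .
\]
For the remainder, Cauchy--Schwarz and the filter condition give
\[
\|\Pi\eta''\|_1\le\|\Pi\eta''/Q\|_Q=\sup_{p\in\mathcal P_{\le d},\ \|p\|_Q\le1}\ \sum_xp(x)\eta''(x)\le\sqrt{A\|\eta''\|_1}\le\gamma/8 .
\]
Also $\|\eta''\|_1\le\gamma/8$, and hence $\|N\eta-N\Pi\eta\|_1\le\gamma/2$.

Estimate each $c_S=\E[\omega(X,Y)\phi_S(X)]$ by $\hat c_S$ within $\gamma/(2\Gamma)$, and output $\sum_S\hat c_SN(Q\phi_S)$. This adds at most $\gamma/2$ to the error. Each $N(Q\phi_S)$ is an explicit product of one-bit signed measures, so values and marginals are easy to compute.\qed

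\subsection{Proof of Lemma~\ref{lem:path}}

Let $|\hat\nu-\nu|$ denote the measure with mass function $|\hat\nu(x)-\nu(x)|$. We exclude three sets of strings:
\begin{align*}
E_1&=\{z:\ \nu(z_{\le i})<aP(z_{\le i})\text{ for some }0\le i\le n\},\\
E_2&=\{z:\ |\hat\nu-\nu|(z_{\le i})>(\kappa a/2)P(z_{\le i})\text{ for some }0\le i\le n\},\\
E_3&=\{z:\ W(z)>1/a\},\qquad\text{where}\quad W(z):=\prod_i\frac{\sqrt{R_i^z(z_i)/P_i(z_i)}}{1-H^2(P_i,R_i^z)/2}.
\end{align*}
Summing over the shortest violating prefixes gives $\nu(E_1)\le a$ and $P(E_2)\le a$. Since $R_i^z$ depends only on $z_{<i}$, each factor of $W$ has conditional mean one under $P$. Thus $P(E_3)\le a$.

Fix $z$ outside these sets. For all $i$ we have $\nu(z_{\le i})>0$ and $|\hat\nu-\nu|(z_{\le i})\le(\kappa/2)\nu(z_{\le i})$. Hence $\hat\nu(z_{<i},s)\ge(\kappa/2)\nu(z_{<i})>0$ for both $s$. The product defining $\nu^*$ therefore telescopes:
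\[
\nu^*(z)=\frac{\hat\nu(z)}{\sum_x\hat\nu(x)}\ge\frac{\nu(z)}4\ge\frac{aP(z)}4 .
\]
It follows that
\[
e^{-\Delta(P,R^z)/2}\ge\prod_i\bigl(1-H^2(P_i,R_i^z)/2\bigr)=\frac{\sqrt{\nu^*(z)/P(z)}}{W(z)}\ge\frac{a^{3/2}}2 .
\]
Taking logarithms finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:anchors}}

For $m=0,1,\dots,n$ we build a list with the stated property for the first $m$ coordinates. The case $m=0$ is trivial. Taking marginals preserves the hypotheses and the heavy indices, so in step $m$ we regard all measures as measures on $\{\pm1\}^m$. Append a uniform bit to each anchor of step $m-1$. This gives at most $16/\alpha$ anchors $Q_c$, and every heavy $j$ has $\Delta(P_j,Q_c)\le226\lambda$ for some $c$.

\emph{Estimating a density.} Put
\[
B=e^{17\cdot226\,\ell\lambda},\qquad L=\ln(40B/\alpha^3),\qquad\tau=\lambda/L,\qquad a=\alpha^3,\qquad\kappa=\tau\beta .
\]
Then $L=O(\ell\lambda)$ and $1/\tau=O(\ell)$. Compute $(d,B)$-filters $u_c$ for $(\mu,Q_c)$ and the weights~\eqref{eq:weights}. Let
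\[
\nu:=\sum_cN_{\tau,Q_c}(w_c\mu).
\]
In each summand, coordinate $i$ is resampled to a given value with probability at least $\kappa$, independently of the other coordinates. So $\nu$ satisfies the hypothesis of Lemma~\ref{lem:path}. Apply Lemma~\ref{lem:local} to each summand with $\gamma=\kappa a^2\alpha/32$. This gives $\hat\nu$ with $\|\hat\nu-\nu\|_1\le\kappa a^2/2$. A degree $d=O(\ell^2\lambda)$ suffices for this and also ensures $d\ge90\ell L$.

\emph{Sampling candidates.} Fix a heavy $j$, and define
\[
G_j:=\{z:\ \Delta(P_j,R^z)\le25\lambda\ \text{ and }\ \nu^*(z)\ge\nu(z)/4\}.
\]
We claim that $\nu^*(G_j)\ge\alpha/8$. By Lemma~\ref{lem:tail}, the measures $w_c\mu_j$ together contain all but $\alpha^3$ of the mass of $\mu_j$. By Lemma~\ref{lem:dom}, each $c$ with $\Delta(P_j,Q_c)\ge3L$ has $\|w_c\mu_j\|_1\le40Be^{-L}=\alpha^3$.

For any other $c$, let $P'=N_{\tau,Q_c}P_j$. Then $N_{\tau,Q_c}(w_c\mu_j)\le\min(\nu,P')$, and~\eqref{eq:convex} gives $\Delta(P_j,P')\le3\lambda$. Outside the exceptional set of Lemma~\ref{lem:path} we have $\Delta(P',R^z)\le9\lambda+2\le10\lambda$. Since $\sqrt3+\sqrt{10}<5$, all but $3\alpha^3$ of the mass of $N_{\tau,Q_c}(w_c\mu_j)$ lies in $G_j$. Summing over $c$,
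\[
\nu(G_j)\ge\alpha-\alpha^3-(16/\alpha)\cdot3\alpha^3\ge\alpha/2,
\]
which proves the claim.

Draw $M=\lceil C\ln(nk/\delta)/\alpha\rceil$ strings from $\nu^*$. For each string $z$, form $R^z$ and clip its probabilities to $[\beta,1-\beta]$. Clipping does not increase the distance to a $\beta$-balanced product. By a Chernoff bound, with probability at least $1-\delta/(2n)$, every heavy $P_j$ has at least $\alpha M/16$ candidates within distance $5\sqrt\lambda$ in the metric $\sqrt\Delta$.

\emph{Pruning.} While some candidate has at least $\alpha M/16$ undeleted candidates within distance $10\sqrt\lambda$, put it on the new list and delete those candidates. The new list has size at most $16/\alpha$. When the loop stops, one of the candidates within $5\sqrt\lambda$ of each heavy $P_j$ must have been deleted. So $P_j$ is within $15\sqrt\lambda$ of the list, as required. Each of the $n$ steps takes time $(n/\beta)^{O(d)}$.\qed

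\subsection{Proof of Theorem~\ref{thm:main}}

We first find $\hat\zeta$ with $\|\hat\zeta-\zeta\|_1\le\eps/40$. If $\sigma<1/n$, we can afford to estimate all $2^n$ values of $\zeta$. So assume $\sigma\ge1/n$.

Write $N_{2\sigma,U}=N_{\tau,U}N_{\sigma,U}$ with $\tau=\sigma/(1-\sigma)$. Let $X'$ be $X$ passed through $N_{\sigma,U}$; queries about $(X',Y)$ are also queries about $(X,Y)$. Let $\mu$ be the law of $X'$ and let $\eta(x)=\E[Y\mathbf 1\{X'=x\}]$, so that $\zeta=N_{\tau,U}\eta$. By monotonicity, $\mu\le\sum_jP_j$ for $k$ products that are $\beta$-balanced with $\beta=\sigma/2$. Apply Theorem~\ref{thm:anchors} with $\mu_j=\mu P_j/(P_1+\dots+P_k)$ and $\alpha=\eps/(200k)$. Put $b=225\lambda$.

\emph{Correcting the anchors.} Enlarge the list by changing, in all possible ways, at most $b/\beta$ of the probabilities $Q_i(1)$ of an anchor to multiples of $\beta$ in $[\beta,1-\beta]$. The enlarged list has size $n^{O(\lambda/\sigma)}$. We claim that for each heavy $P=P_j$ it contains $Q'$ with
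\begin{equation}\label{eq:chi}
\|P/Q'\|_{Q'}^2=\prod_i\bigl(1+\chi^2(P_i\,\|\,Q'_i)\bigr)\le e^{11b}.
\end{equation}
Take an anchor $Q$ with $\Delta(P,Q)\le b$. If $P_i\le4Q_i$, then $\chi^2(P_i\|Q_i)\le9H^2(P_i,Q_i)$, and we keep $Q_i$. Otherwise $H^2(P_i,Q_i)\ge\beta$, so there are at most $b/\beta$ such coordinates. For these, let $Q_i'(1)$ be $P_i(1)$ rounded down to a multiple of $\beta$. Then $\chi^2(P_i\|Q_i')\le2\beta$. This proves~\eqref{eq:chi}.

\emph{Selecting anchors.} Put $B=e^{11b}/\alpha^2$, and compute a $(d,B)$-filter for every member of the enlarged list. By~\eqref{eq:chi} and Cauchy--Schwarz, each heavy $j$ has a filter $u$ with $\E_{P_j}[1-u]\le\alpha$.

Starting from $r=1$, estimate $\E_\mu[ru]$ within $\alpha$ for all filters $u$. If some estimate is at least $2\alpha$, select that filter, replace $r$ by $r(1-u)$, and repeat. At most $1/\alpha$ filters are selected. At the end, $\E_\mu[ru]\le3\alpha$ for every filter. Hence $\|r\mu_j\|_1\le4\alpha$ for heavy $j$. The same holds trivially for the other $j$, so $\E_\mu[r]\le4k\alpha$.

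\emph{Estimating $\zeta$.} Form the weights~\eqref{eq:weights} from the selected filters. Lemma~\ref{lem:local} estimates each $N_{\tau,U}(w_c\eta)$ within $\alpha^2$, for a suitable
\[
d=O\bigl((\ell+1/\sigma)\lambda\bigr)=O(\lambda/\sigma).
\]
The sum $\hat\zeta$ of these estimates has error at most $\alpha+4k\alpha\le\eps/40$. Since $\ell^2=O(1/\sigma)$, the total time is $n^{O(\lambda/\sigma)}$.

\emph{The hypothesis.} Let $f=\sign\hat\zeta$. Then $\sum_zf(z)\zeta(z)\ge\|\zeta\|_1-\eps/20$, so the smoothed error of $f$ is at most $\opt_{\mathcal C,\sigma}+\eps/40$ for every $\mathcal C$. This smoothed error is the mean of $\err(h_Z)$, where $h_z(x):=f(x\odot z)$. By Markov's inequality, $\err(h_Z)$ is at most its mean plus $\eps/2$ with probability $\Omega(\eps)$. Draw $O(\log(1/\delta)/\eps)$ values of $Z$, estimate each error within $\eps/10$, and output the best $h_Z$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

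(i) Let $H_2$ be the binary entropy. Put $s=\lfloor\log_2k\rfloor\ge8$ and $t=\lfloor s/(2H_2(10\sigma))\rfloor$. Since $H_2(10\sigma)\le1/4$, we have $t\ge2s$. In a random binary $s\times t$ matrix, a fixed nonzero combination of rows has weight at most $t/10$ with probability less than $2^{-t/2}$. So there is a linear code $V$ of length $t$ and codimension $s$ whose nonzero dual words all have weight above $t/10$.

For a set $J$ of $t$ coordinates, define $\mathcal D_J$ as follows. The label is uniform. If $Y=-1$, then $X$ is uniform. If $Y=1$, then $X$ is uniform subject to $X_J\in V$. The marginal is at most $2^sU$, so it is $k$-covered.

Let $f(x)=1$ exactly when $x_J$ is within Hamming distance $10\sigma t$ of $V$. Its smoothed error is at most $1/10$ on positive examples, by Markov's inequality. On negative examples it is at most $2^{-s+H_2(10\sigma)t}\le1/16$. A successful learner thus outputs $h$ with $\E[Yh(X)]>1/2$.

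Let $\mathcal D_0$ be uniform on $\cube\times\{\pm1\}$. The function $\mathcal D_J/\mathcal D_0-1$ has squared norm at most $2^s$ in $L^2(\mathcal D_0)$. Its Fourier expansion in $x$ uses only subsets of $J$ of size above $t/10$. Two such functions are therefore orthogonal when $|J\cap J'|\le t/10$. For fixed $J$, a random $J'$ violates this condition with probability at most $2^t(t/n)^{t/10}$. Greedy selection gives $M\ge2^{-t}(n/t)^{t/10}$ pairwise orthogonal instances.

Fix the learner's coins and answer its queries according to $\mathcal D_0$. By Bessel's inequality, each answer is invalid for at most $2^s/\xi^2$ instances, and the output succeeds on at most $4\cdot2^s$ instances. Averaging over the coins gives $2^s(q/\xi^2+4)\ge2M/3$. By the assumption on $n$, this implies $q/\xi^2\ge n^{\Omega(t)}$.

(ii) Let $g(w)$ be the mean of $\mathrm{Maj}_n(x\odot Z)$ when $\sum_ix_i=w$, for $w\in\{-n,-n+2,\dots,n\}$. Let $w_0$ be the least odd integer above $2\sqrt n/(1-2\sigma)$. Chebyshev's inequality gives $g(w_0)=-g(-w_0)\ge1/2$.

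Suppose a univariate $p$ of degree $d\le\sqrt{n/2}$ is within $1/4$ of $g$ on this grid. Markov's inequality for derivatives gives $|p|\le5/2$ on $[-n,n]$. Bernstein's inequality then gives $|p'|\le3d/n$ on $[-n/2,n/2]$. As $p(w_0)-p(-w_0)\ge1/2$, we get $d\ge n/(12w_0)$.

So for small enough $c$, duality gives a signed measure $\psi$ on the grid with $\|\psi\|_1=1$ and $\sum_w\psi(w)g(w)\ge1/4$ that annihilates all polynomials of degree at most $c\sqrt n$. Draw $w$ from $|\psi|$, draw $X$ uniformly with coordinate sum $w$, and set $Y=\sign\psi(w)$. Majority has smoothed error at most $3/8$. For every multivariate $p$ of degree at most $c\sqrt n$, symmetrization gives $\E[Yp(X)]=0$. Hence $\E|Y-p(X)|\ge\E[Y(Y-p(X))]=1$.

Finally, the uniform distribution on a slice is at most $n+1$ times the product distribution with the same means. Any mixture of slices with weights $\pi_w$ is therefore covered by $\sum_w\lceil(n+1)\pi_w\rceil\le2n+2$ products.\qed

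\subsection{Proof of Theorem~\ref{thm:unsmoothed}}\label{app:unsmoothed}

It suffices to achieve error $O(\eps)$. Flip each input bit with probability $\beta=\eps/n$. This changes the distribution of examples by at most $\eps$ in total variation. So we may assume that $\mu=\sum_j\pi_jP_j$ with all $P_j$ $\beta$-balanced.

Apply Theorem~\ref{thm:anchors} with $\mu_j=\pi_jP_j$ and $\alpha=\eps/(200k)$ to get anchors $Q_c$. Note that $\ell\lambda=O(\Lambda)$. Put $B=e^{17\cdot225\,\ell\lambda}$. If functions $u_c$ with values in $[0,1]$ satisfy $\E_{Q_c}[1-u_c]\le1/B$, then Lemma~\ref{lem:tail} shows that the weights~\eqref{eq:weights} satisfy
\begin{equation}\label{eq:capture}
\E_\mu\Bigl[1-\sum_cw_c\Bigr]\le2k\alpha\le\eps .
\end{equation}

\paragraph{(i) Halfspaces.}
We use~\cite[Theorem 3.2]{BOW10}: if $f$ is a halfspace, $X$ has product distribution $P$, and $X'$ is $X$ passed through $N_{\tau,P}$, then $\Pr[f(X)\ne f(X')]\le\frac54\sqrt\tau$.

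Put $L=\ln(40B/\alpha^3)$ and $\tau=\eps^2/L$. Let $u_c$ be $(d,B)$-filters for $(\mu,Q_c)$, where $d=O(\Lambda^2/\eps^2)$ is large enough for Lemmas~\ref{lem:dom} and~\ref{lem:local}. Given $X$, choose $c$ with probability $w_c(X)$ and pass $X$ through $N_{\tau,Q_c}$ to get $X'$. With the remaining probability the process fails.

Let $j$ be the component that generated $X$. By Lemma~\ref{lem:dom}, the chosen $c$ has $\Delta(P_j,Q_c)\ge3L$ with probability at most $16k\alpha^2$. Otherwise, given $X,j,c$, convexity of $H^2$ shows that the law of $X'$ is within total variation distance $\sqrt{3\tau L}=\sqrt3\,\eps$ of its law under $N_{\tau,P_j}$. So for each halfspace $f$, the process succeeds and $f(X')=f(X)$ with probability $1-O(\eps)$.

Let $\zeta'(z)=\E[Y\mathbf 1\{\text{success},\ X'=z\}]$. We have shown that $\|\zeta'\|_1\ge\E[Yf(X)]-O(\eps)$ for every halfspace $f$. Applying Lemma~\ref{lem:local} to each anchor with $\gamma=\alpha^2$ gives an estimate $\hat\zeta$ within $16\alpha$ of $\zeta'$. The randomized rule that predicts $\sign\hat\zeta(X')$, and $+1$ on failure, thus has excess error $O(\eps)$. Fix its coins by sampling and validation, as in the proof of Theorem~\ref{thm:main}.

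\paragraph{(ii) Density estimation.}
We estimate several noisy versions of $\mu$ near each anchor and extrapolate to zero noise. Choose an integer $m=O(\lambda)$ with $2e^{12}2^{-m}\le\alpha^3$, and put
\[
A=4(m+1)B,\qquad L=\ln(10\cdot2^mA/\alpha^3),\qquad K=12L .
\]
Fix an anchor $Q$, and let $N$ and $\theta_0$ be as in Lemma~\ref{lem:diff}. For $1\le t\le m$ we have $N^t=N_{\tau_t,Q}$, where $\tau_t=1-e^{-t\theta_0}\in[\theta_0/2,1/4]$. Define
\[
\mathcal E:=I-(I-N)^m=\sum_{t=1}^m(-1)^{t+1}\binom mtN^t .
\]
Compute two filters:
\begin{itemize}
\item a $(d,B)$-filter $u$ for $\bigl(\frac1{m+1}\sum_{t=0}^mN^t\mu,\ Q\bigr)$;
\item a $(d,e^{17\ell K})$-filter $v$ for $(\mu,Q)$.
\end{itemize}
Use Lemma~\ref{lem:local} to estimate each $N^t(v\mu)$, $1\le t\le m$, within $2^{-m}\alpha^2$. This gives $g$ with $\|g-\mathcal E(v\mu)\|_1\le\alpha^2$. A degree $d=O((\ell+mK)\ell K)=O(\Lambda^3)$ suffices. We claim that
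\begin{equation}\label{eq:patch}
\|u\,(g-\mu)\|_1\le2\alpha^2 .
\end{equation}

Suppose first that $\Delta(P_j,Q)\le K$. Lemmas~\ref{lem:tail} and~\ref{lem:diff} give
\[
\|\mathcal E(vP_j)-P_j\|_1\le2^m\|(1-v)P_j\|_1+\|(I-N)^mP_j\|_1\le2^{m+1}e^{-K}+\alpha^3\le2\alpha^3 .
\]
Now suppose that $\Delta(P_j,Q)>K$. By~\eqref{eq:convex} and the triangle inequality, $\Delta(N^tP_j,Q)\ge K/4=3L$ for $0\le t\le m$. The measure $u\,\pi_jN^tP_j$ lies below the product $N^tP_j$ and satisfies the moment bound of Lemma~\ref{lem:dom} with constant $A$. Its mass is therefore at most $10Ae^{-L}=2^{-m}\alpha^3$. Since $|\mathcal E(vP_j)-P_j|\le\sum_{t=0}^m\binom mtN^tP_j$ pointwise,
\[
\pi_j\|u\,(\mathcal E(vP_j)-P_j)\|_1\le\alpha^3 .
\]
Summing over $j$ gives $\|u(\mathcal E(v\mu)-\mu)\|_1\le(k+2)\alpha^3\le\alpha^2$, which proves~\eqref{eq:patch}.

Do this for every anchor to obtain $u_c$ and $g_c$, and set $\hat\mu=\sum_cw_cg_c$. By~\eqref{eq:capture} and~\eqref{eq:patch},
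\[
\|\hat\mu-\mu\|_1\le32\alpha+\eps .
\]
Output the normalized positive part of $\hat\mu$, which is within $O(\eps)$ of $\mu$. Since $N_{\tau,Q}(Q\phi_S)=(1-\tau)^{|S|}Q\phi_S$, we have $|g_c|\le2^{m+1}\Gamma Q_c$. Rejection sampling from the uniform mixture of the anchors therefore samples the output in expected time $(n/\eps)^{O(\Lambda^3)}$.\qed

\end{document}
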